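# Imitating Thompson Sampling with Few Reward Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gaussian bandits in which a reward is seen only if the agent queries it, and ask how many queries are needed to *behave like* a standard algorithm that sees everything. We require the joint law of all actions and rewards, over an infinite horizon, to be within total variation $\delta$ of that algorithm's law on every instance. For Thompson sampling with a unique optimal arm, the answer is $\frac83\sum_{a\ne a^*}\Delta_a^{-4}\ln^3T$, where $\Delta_a$ are the gaps. Our lower and upper bounds match, including the constant, as $\delta\to0$. With multiple optimal arms, almost every reward must be queried, and the same holds for UCB even when the optimal arm is unique. Our algorithm is anytime and also attains the Lai–Robbins regret bound.

## 1 Introduction

Standard multi-armed bandit (MAB) algorithms, such as Thompson sampling (TS; Thompson, 1933) and UCB (Auer et al., 2002), read every reward that they generate. Feedback is often expensive, so Merlis, Efroni and Mannor (2021) studied agents that choose which rewards to read. They showed that logarithmically many queries suffice for logarithmic regret when the optimal arm is unique, and that ties force super-logarithmically many. Their upper bound uses a new algorithm, BuFALU, which explores differently from UCB and loses a factor of 4 in the regret bound.

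Replacing an algorithm changes more than its expected regret. It also changes the fluctuations of the regret, the timing of exploration and the allocation among similar arms. One would rather keep the algorithm and only reduce its feedback.

**Example 1 (Deployed recommender).** A platform runs TS and asks every user for a rating. It wants to ask less often, without otherwise changing what its users experience. An auditor who knows every recommendation and every user's satisfaction should be unable to tell that anything has changed.

In this work, we determine how many queries such an imitation needs (see Table 1).

*Lower bounds.* In Section 4, we show that the times at which TS explores carry Fisher information of order $\ln^3T$ about the optimal mean. An imitator must pay for this information in queries. With ties, or for UCB, the actions reveal so much that almost no reward can be skipped.

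*Upper bounds.* In Section 5, we present an algorithm that matches the $\ln^3T$ bound with the exact constant. It removes part of the randomness of TS and replaces it with the sampling error of a small, secretly chosen set of rewards.

**Table 1:** Expected queries of a $\delta$-imitator, to first order in $T$. Here $C(\nu)=\frac83\sum_{a\ne a^*}\Delta_a^{-4}$, and $\rho(\delta)\to1$ as $\delta\to0$.

| Target | Scenario | Lower bound (Theorem 1) | Upper bound |
|---|---|---|---|
| TS | Unique optimal arm | $\rho(\delta)C(\nu)\ln^3T$ | $C(\nu)\ln^3T$ (Theorem 2) |
| TS | Multiple optimal arms | $(1-\delta)T$ | $(1-\delta)T$ (trivial) |
| UCB | Unique optimal arm | $(1-\delta)T$ | $(1-\delta)T$ (trivial) |

**Related Work.** The query model is due to Efroni et al. (2021) and Merlis et al. (2021). Work on algorithms that stop or commit has sharpened the tradeoff between samples and expected regret. Jin et al. (2021) attain the optimal regret constant with polylogarithmic exploration, and Qin and Russo (2024) describe the frontier between experiment length and regret. Yang et al. (2026) show that identification with minimal regret needs super-logarithmically many samples, and that slightly more than logarithmic is enough. Other algorithms store few rewards (Baudry et al., 2021) or update rarely (Kalkanli and Özgür, 2021). These results preserve a regret bound. To our knowledge, the query cost of preserving the law of an algorithm has not been studied.

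Our analysis uses several known ideas. Fan and Glynn (2022) approximate the exploration times of TS by geometric variables, and Appendix A is a version of that description that is uniform over instances. Guo et al. (2022) infer rewards from a learner's actions, as our lower bounds do. Simulating one experiment from another goes back to Le Cam (1964). Resampling around a sufficient statistic, and hiding a sample at a random position, both appear in sample amplification (Axelrod et al., 2024).

## 2 Setting

An instance $\nu$ has $K\ge2$ arms with reward distributions $\mathcal N(\mu_a,1)$, where $\mu_a\in[0,1]$. Let $\mu^*=\max_a\mu_a$ and $\Delta_a=\mu^*-\mu_a$. The set of optimal arms is $\mathcal A_*$, and the smallest positive gap is $\Delta_{\min}$. We write $\Phi$ for the standard normal distribution function and $\bar\Phi=1-\Phi$.

In round $t$, a strategy chooses an arm $a_t$ and a query decision $q_t\in\{0,1\}$. A reward $R_t$ is then drawn from arm $a_t$, and the strategy sees it only if $q_t=1$. A skipped reward cannot be queried later. Let $n_t(a)$ and $n^q_t(a)$ count the plays and queries of arm $a$ up to round $t$. We write $B^q(T)=\sum_an^q_T(a)$ and $\mathrm{Reg}(T)=\sum_a\Delta_a\mathbb E[n_T(a)]$.

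Let $\bar\mu_t(a)$ be the mean of *all* rewards of arm $a$ up to round $t$. Our two target algorithms query everything and start by playing each arm once. They then choose $a_{t+1}$ as follows:

- **TS** maximizes independent samples $\theta(a)\sim\mathcal N(\bar\mu_t(a),1/n_t(a))$.
- **UCB** maximizes $UCB_t(a)=\bar\mu_t(a)+\sqrt{2\alpha\ln t/n_t(a)}$, for any fixed $\alpha>0$.

The *trajectory* of a strategy is the infinite sequence $(a_t,R_t)_{t\ge1}$. It contains the unqueried rewards but not the query decisions.

**Definition 1.** A strategy is a *$\delta$-imitator* of an algorithm if, on every instance, the laws of their trajectories are within total variation distance $\delta$.

## 3 Failures of Direct Approaches

This section informally explains why two natural approaches fall short.

**Failure of regret-oriented querying.** To have low regret, it is enough to know $\mu^*$ up to a small fraction of the gaps. However, TS plays a suboptimal arm with $n$ samples with probability about $\exp(-n(\mu^*-\bar\mu_t(a))^2/2)$. Since $n$ is of order $\ln t$, an error of order $1/\ln t$ in $\mu^*$ already changes this probability by a constant factor. An auditor who pools many explorations can detect much smaller errors.

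**Failure of plug-in estimation.** One could instead estimate $\mu^*$ from a fixed set of rewards and run TS with this estimate. The exploration times then contain both the randomness of TS and the estimation error, so they are too dispersed. They are also correlated with that particular set of rewards, which the auditor sees. At the optimal query rate, neither effect is negligible.

## 4 Lower Bounds

For an instance with a unique optimal arm $a^*$, let
$$C(\nu)=\frac83\sum_{a\ne a^*}\frac1{\Delta_a^4}.$$

**Theorem 1.** *There is a universal function $\rho$, positive on $[0,1/2)$ and with $\lim_{\delta\to0}\rho(\delta)=1$, such that the following hold for every $\delta\in[0,1)$ and every instance $\nu$.*

1. *If the optimal arm is unique, every $\delta$-imitator of TS satisfies*
$$\liminf_{T\to\infty}\frac{\mathbb E[n^q_T(a^*)]}{\ln^3T}\ge\rho(\delta)\,C(\nu).$$
2. *If there are multiple optimal arms, every $\delta$-imitator of TS satisfies $\liminf_T\mathbb E[B^q(T)]/T\ge1-\delta$.*
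3. *If the optimal arm is unique, every $\delta$-imitator of UCB satisfies $\liminf_T\mathbb E[B^q(T)]/T\ge1-\delta$.*

The proof is in Appendix B. To see where the first bound comes from, consider the wait between plays $n$ and $n+1$ of a suboptimal arm $a$. It is nearly exponential, and the derivative of its log-rate with respect to $\mu^*$ is about $-n\Delta_a$. It therefore carries Fisher information $n^2\Delta_a^2$ about $\mu^*$. Summing over $n\le2\ln T/\Delta_a^2$ and over the arms gives $C(\nu)\ln^3T$. An imitator learns about $\mu^*$ only by querying $a^*$, and each query supplies one unit of information.

In the other two parts, the actions nearly reveal empirical means. Under ties, the play frequencies of TS determine the differences between the empirical means of the optimal arms. Whenever UCB switches away from the optimal arm, two indices are almost equal, which determines $\bar\mu_t(a^*)$ up to $\ln t/t$. Both bounds are attained by running the target with probability $1-\delta$ and never querying otherwise.

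## 5 Upper Bounds

The calculation above suggests how to spend queries. Suppose that we need $M$ independent exponential waiting times with mean $e^{w(\mu^*-c)}$, where $w$ and $c$ are known. Their proportions are uniform on the simplex, so we can draw them without any data. Their sum is independent of the proportions and can be written as $Me^{w(Y-c)}$, where $Y$ is approximately $\mathcal N(\mu^*,1/(Mw^2))$.

The average of $Mw^2$ rewards of the optimal arm has this Gaussian law. We therefore use such an average as $Y$, so that its estimation error *is* the missing randomness. To make $Y$ nearly independent of the rewards that the auditor sees, we choose its block of rewards secretly among many blocks.

Our algorithm, Secret-sample Imitation of Thompson Sampling (SITS), makes two kinds of queries. *Private* queries are used once, to form $Y$, and are then forgotten. *Public* queries update a count $N(a)$, an empirical mean $\hat\mu(a)$ and a gap estimate
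$$g(a)=\min\Big\{1,\ \max_b\hat\mu(b)-\hat\mu(a)\Big\}.$$
Epoch $k$ consists of rounds $t_k+1,\dots,t_{k+1}$, where $t_k=\lceil\exp(k^4)\rceil$. In epoch $k$, arm $a$ is *deficient* if
$$N(a)<k^{11}\quad\text{and}\quad g(a)\sqrt{N(a)}<\sqrt2k^2-k.$$

---

**Algorithm 1: SITS** (parameter $k_0$; ties are broken by the smallest index)

Run TS for $t_{k_0}$ rounds, querying publicly. Then, in each epoch $k\ge k_0$:

1. **Repair.** While some arm is deficient, play it and query publicly.
2. **Freeze.** Set $\ell=\arg\max_a\hat\mu(a)$, $c=\hat\mu(\ell)$ and $g_a=g(a)$. Arm $a$ is a *contender* if $g_a<1/\ln k$, and an *outsider* otherwise. For each outsider, set
$$M_a=\Big\lceil\frac{8k^3+k^{5/2}}{g_a^2}\Big\rceil,\quad w_a=\frac{2k^4}{g_a},\quad I_a=M_aw_a^2,\quad b_a=\Big\lceil\Big(1+\frac1k\Big)I_a\Big\rceil.$$
3. **Full epoch** (at least two contenders). Run TS on the public statistics until the epoch ends, querying publicly. If it proposes an outsider $a$ that has already been played $M_a$ times in this step, play $\ell$ instead.
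4. **Frugal epoch** ($\ell$ is the only contender).
   - (a) Play $\ell$ and query publicly until $N(\ell)\ge(k+1)^{11}$.
   - (b) For each $a\ne\ell$, play $\ell$ for $k^3$ blocks of $b_a$ rounds, and privately query one uniformly chosen block. Let $Y_a$ be its mean plus independent $\mathcal N(0,1/I_a-1/b_a)$ noise. Draw $(U_{a,i})_{i\le M_a}$ uniformly from the probability simplex. Give arm $a$ a list of *timers* $X_{a,i}=M_aU_{a,i}\,e^{w_a(Y_a-c)}$.
   - (c) In each remaining round, scan the arms $a\ne\ell$ that have timers left, in increasing order. Subtract $\bar\Phi\big(\sqrt{N(a)}\,(c-\hat\mu(a))\big)$ from the first timer of the scanned arm. If it becomes nonpositive, delete it, stop the scan, play $a$ and query publicly. If no timer expires, play $\ell$ without querying.

---

We take $k_0$ large enough, depending on $K$, that Steps 1, 4(a) and 4(b) together last at most $k^{15}<t_{k+1}-t_k$ rounds. With high probability, the repair step and the caps $M_a$ never take effect. Their role is to control the expected regret and queries on the remaining event.

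**Theorem 2.** *For every $K$ and $\delta\in(0,1)$, there is a $k_0$ for which SITS has the following properties.*

1. *It is a $\delta$-imitator of TS.*
2. *On every instance, $\displaystyle\limsup_{T\to\infty}\frac{\mathrm{Reg}(T)}{\ln T}\le\sum_{a\notin\mathcal A_*}\frac2{\Delta_a}$.*
3. *On every instance with a unique optimal arm, $\displaystyle\limsup_{T\to\infty}\frac{\mathbb E[B^q(T)]}{\ln^3T}\le C(\nu)$.*

The proof is in Appendix C.

### 5.1 Discussion and Comparisons

When the optimal arm is unique, the two theorems give
$$\lim_{\delta\to0}\ \inf_{\delta\text{-imitators of TS}}\ \limsup_{T\to\infty}\frac{\mathbb E[B^q(T)]}{\ln^3T}=C(\nu).$$
SITS attains this value without knowing the instance, the horizon or the number of optimal arms.

The imitation guarantee is not asymptotic, and it is uniform over instances, including those with tiny gaps. Every probability statement about the trajectory of TS, at any horizon, thus holds for SITS up to an additive $\delta$. Closeness in total variation does not control expected regret, so we prove the second part separately. It matches the lower bound of Lai and Robbins (1985), as TS itself does (Korda et al., 2013).

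The dichotomy of Merlis et al. (2021) becomes much wider under imitation. For low regret, ties raise the query cost from logarithmic to slightly super-logarithmic. For imitating TS, they raise it from $\ln^3T$ to almost $T$.

Finally, TS and suitably tuned UCB obey the same strong law and central limit theorem for their regret (Fan and Glynn, 2022). Their imitation costs nevertheless differ as $\ln^3T$ and $T$.

## 6 Summary and Future Work

We determined how many reward queries are needed to imitate Gaussian TS, and showed that ties, or replacing TS by UCB, make the cost linear.

Our results are limited to Gaussian rewards with bounded means, and an extension to Bernoulli rewards would be natural. The value of $k_0$ in our proof is very large, and we have not determined the best dependence on $\delta$ at a finite horizon. It would also be interesting to consider an auditor who sees only the actions, since the proofs of Parts 1 and 3 of Theorem 1 use the rewards of the suboptimal arms.

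## A Typical Behavior of Thompson Sampling

In this appendix, implicit constants and the meaning of "large" depend only on $K$. Let $\beta_t=\ln\ln t$.

If rounds are selected before their rewards are drawn, the selected rewards of an arm form an initial segment of an i.i.d. sequence. For partial sums $S_n$ of i.i.d. standard normals, we use the standard maximal inequalities
$$\Pr\Big(\max_{n\le N}|S_n|\ge x\sqrt N\Big)\le2e^{-x^2/2},\qquad\Pr(\exists n\ge N:S_n\ge xn)\le e^{-Nx^2/2}.\tag{1}$$
Applying the first on dyadic ranges gives $\Pr(\exists n\le N:|S_n|>x\sqrt n)\le2(1+\log_2N)e^{-x^2/4}$. Take $x=i$ and $N=\exp(e^{i+1})$, and sum over integers $i\ge\lfloor\beta_s\rfloor$. This yields
$$\Pr\big(\exists t\ge s,\ n\le t:\ |S_n|>\beta_t\sqrt n\big)\to0\quad\text{as }s\to\infty.\tag{2}$$

A trajectory is *typical at time $t$* if every arm $a$ satisfies:

- **(T1)** $|\bar\mu_t(a)-\mu_a|\le\beta_t/\sqrt{n_t(a)}$.
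- **(T2)** Either $n_t(a)\ge e^{\sqrt{\ln t}}$ or $\Delta_a\sqrt{n_t(a)}\ge\sqrt{2\ln t}-2\beta_t$.
- **(T3)** If $\Delta_a\ge1/\beta_t$, then $\Delta_a\sqrt{n_t(a)}\le\sqrt{2\ln t}+3\beta_t$.

**Lemma 1.** *The probability that TS is typical at all times $t\ge s$ tends to $1$ as $s\to\infty$, uniformly over instances.*

*Proof.* Let $s_1=\lceil\ln s\rceil$. By (2), we may assume that the centered reward sums of every arm satisfy $|S_n|\le\beta_t\sqrt n$ for all $t\ge s_1$ and $n\le t$. This gives (T1) for $t\ge s_1$.

**Property (T2).** Fix $t\ge s_1$ and $a$. Call a round $u\in(K,t]$ *open* if, just before it, all arms $b$ satisfy $|\bar\mu(b)-\mu_b|\le\beta_t/\sqrt{n(b)}$, and $\Delta_a\sqrt{n(a)}<\sqrt{2\ln t}-2\beta_t$. Arm $a$ is played whenever its sample is the only one above $\mu^*$. In an open round, this has probability at least
$$p=\bar\Phi(\sqrt{2\ln t}-\beta_t)\,\bar\Phi(\beta_t)^{K-1}=t^{-1}\exp\big(\beta_t\sqrt{2\ln t}-O(\beta_t^2)\big).$$
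For large $t$, we have $(t-K)p\ge2e^{\sqrt{\ln t}}$. If (T2) fails, then all $t-K$ rounds are open and $a$ is played fewer than $e^{\sqrt{\ln t}}$ times. By comparison with a binomial and Chernoff's bound, this has probability at most $\exp(-e^{\sqrt{\ln t}}/4)$, which is summable in $t$.

**Property (T3).** Let $\varepsilon_u=e^{-\sqrt{\ln u}/3}$. We first show that, with probability tending to $1$, for all $u\ge s_1$,
$$a_{u+1}=a\quad\Longrightarrow\quad(\Delta_a-\varepsilon_u)\sqrt{n_u(a)}\le\sqrt{2\ln u}+2\beta_u.\tag{3}$$
Suppose that (T1) and (T2) hold at time $u$. An optimal arm then has at least $e^{\sqrt{\ln u}}$ plays, so its sample is below $\mu^*-\varepsilon_u$ with probability at most $u^{-2}$. If the inequality in (3) fails, then $\theta(a)\ge\mu^*-\varepsilon_u$ has probability at most $\bar\Phi(\sqrt{2\ln u}+\beta_u)\le u^{-1}e^{-\sqrt{\ln u}}$. Both bounds are summable, which proves (3).

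Now let $t\ge s$ and $\Delta_a\ge1/\beta_t$, and let $u+1\le t$ be the last play of $a$. If $u<\ln t$, then $n_t(a)\le\ln t+1$ and (T3) holds. Otherwise, $u\ge s_1$ and $\Delta_a\ge1/\ln u$. Then (3) gives
$$\Delta_a\sqrt{n_t(a)}\le1+\frac{\sqrt{2\ln u}+2\beta_u}{1-\varepsilon_u\ln u}\le\sqrt{2\ln t}+3\beta_t.\qquad\blacksquare$$

Let $\pi_t(a)$ be the probability that TS plays $a$ in round $t+1$, given the trajectory up to time $t$. Also define
$$p_t(a,x)=\bar\Phi\big(\sqrt{n_t(a)}\,(x-\bar\mu_t(a))\big).$$

**Lemma 2.** *Let $t$ be large. Assume that the optimal arm is unique, that $\Delta_{\min}\ge1/\beta_t$, and that the trajectory is typical at time $t$. Then, for $a\ne a^*$ and $|x-\mu^*|\le1/\ln t$:*

1. *$\Delta_a\sqrt{n_t(a)}=\sqrt{2\ln t}+O(\beta_t)$ and $t^{-2}\le p_t(a,x)\le t^{-1/2}$.*
2. *$\displaystyle\ln\frac{p_t(a,\mu^*)}{p_t(a,x)}=(x-\mu^*)\frac{2\ln t}{\Delta_a}\Big(1+O\Big(\frac{\beta_t}{\sqrt{\ln t}}\Big)\Big)$.*
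3. *$\pi_t(a)=p_t(a,\mu^*)(1+O(t^{-1/5}))$.*

*Proof.* By (T3), $n_t(a)=O(\beta_t^2\ln t)$, so the second alternative of (T2) holds. This gives the estimate on the count. Together with (T1), it shows that $z=\sqrt{n_t(a)}(x-\bar\mu_t(a))$ equals $\sqrt{2\ln t}+O(\beta_t)$, which completes Part 1.

By the Mills ratio bounds, the derivative of $-\ln p_t(a,x)$ in $x$ is $\sqrt{n_t(a)}\,(z+O(1/z))$. Integrating gives Part 2.

For Part 3, note that $n_t(a^*)\ge t/2$. Hence $|\theta(a^*)-\mu^*|\le t^{-1/4}$, except with probability at most $t^{-3}$. Given $\theta(a^*)=x$ in this range, arm $a$ is played with probability between $p_t(a,x)(1-Kt^{-1/2})$ and $p_t(a,x)$. The claim follows from Parts 1 and 2. $\blacksquare$

## B Lower Bounds

We use two facts. The first is the inequality of Garivier et al. (2019), in the form for queried rewards given by Efroni et al. (2021) and Merlis et al. (2021, Lemma 1). For any event $\mathcal E$ determined by what a strategy sees up to time $T$,
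$$\sum_a\mathbb E_\nu[n^q_T(a)]\,\mathrm{KL}(\nu_a,\nu'_a)\ge\mathrm{kl}\big(\Pr\nolimits_\nu(\mathcal E),\Pr\nolimits_{\nu'}(\mathcal E)\big),\tag{4}$$
where $\mathrm{kl}$ is the Bernoulli divergence.

**Lemma 3.** *Let $\mathcal G$ be generated by a strategy's randomness and everything that it ever sees. Given $\mathcal G$, the unqueried rewards are independent, with $R_t\sim\mathcal N(\mu_{a_t},1)$.*

*Proof.* Since $q_t$ is chosen before $R_t$ is drawn, we may write $R_t=\mu_{a_t}+q_t\xi_t+(1-q_t)\xi'_t$, for independent standard normal sequences $\xi$ and $\xi'$. Then $\mathcal G$ is independent of $\xi'$. $\blacksquare$

### B.1 Proof of Theorem 1, Part 1

Fix $x\ge0$, and set $L=\ln T$, $I=C(\nu)L^3$, $h=x/\sqrt I$ and $s=\lceil e^{\sqrt L}\rceil$. Let $\nu^h$ be $\nu$ with its optimal mean lowered by $h$. For large $T$, this is a valid instance with the same unique optimal arm. Using $\mu^*$ and $\Delta_a$ of the original instance, define $w_t(a)=2\ln t/\Delta_a$ and
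$$Z_T=\frac1{\sqrt I}\sum_{t=s}^{T-1}\sum_{a\ne a^*}w_t(a)\big(\mathbb 1\{a_{t+1}=a\}-p_t(a,\mu^*)\big).$$

**Limit law under TS.** We show that $Z_T\Rightarrow\mathcal N(x,1)$ when TS runs on $\nu^h$. Let $\tau$ be the first time $t\ge s$ at which the trajectory is not typical for $\nu^h$. By Lemma 1, $\Pr(\tau<\infty)\to0$, so we may restrict all sums to $t<\tau$.

For such $t$, Lemma 2 applied to $\nu^h$ gives, uniformly,
$$p_t(a,\mu^*)=\pi_t(a)\,(1+O(s^{-1/5}))\,e^{-hw_t(a)(1+o(1))}.$$
Since $hw_t(a)=O(L^{-1/2})$ and $s^{-1/5}=o(I^{-1/2})$, we get
$$\pi_t(a)-p_t(a,\mu^*)=\pi_t(a)\,w_t(a)\,I^{-1/2}(x+o(1)).$$
Thus $Z_T=W+(x+o(1))V$, where
$$W=\frac1{\sqrt I}\sum_{t,a}w_t(a)\big(\mathbb 1\{a_{t+1}=a\}-\pi_t(a)\big),\qquad V=\frac1I\sum_{t,a}w_t(a)^2\pi_t(a).$$

Let $V'$ be $V$ with $\pi_t(a)$ replaced by $\mathbb 1\{a_{t+1}=a\}$. By Lemma 2, a play of $a$ at count $n$ contributes $(1+o(1))n^2\Delta_a^2/I$ to $V'$, and $n\le(2+o(1))L/\Delta_a^2$. Each count occurs at most once. If $\tau=\infty$, all counts from $O(\sqrt L)$ to $(2-o(1))L/\Delta_a^2$ occur. By the definition of $C(\nu)$, it follows that $V'$ is uniformly bounded and tends to $1$ in probability.

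The martingale $V'-V$ has variance at most $\max_{t,a}w_t(a)^2\,\mathbb E[V']/I=O(1/L)$. Hence $V\to1$ in probability. Finally, $W$ is a martingale with increments $O(L^{-1/2})$ and total conditional variance $V(1-O(s^{-1/2}))$. Martingales with uniformly vanishing increments, whose total conditional variance tends to $1$ in probability, converge to $\mathcal N(0,1)$ (Hall and Heyde, 1980, Section 3.2). This proves the limit law.

**Change of measure.** Let $x>0$ and $u\in\mathbb R$. The limit laws at $0$ and at $x$ show that a $\delta$-imitator satisfies
$$\Pr\nolimits_\nu(Z_T\le u)\ge\Phi(u)-\delta-o(1),\qquad\Pr\nolimits_{\nu^h}(Z_T\le u)\le\Phi(u-x)+\delta+o(1).$$
The statistic $Z_T$ depends only on the actions and on the rewards of arms other than $a^*$. Let the strategy also query, and ignore, all those rewards. This changes neither the trajectory nor $n^q_T(a^*)$. If $\Phi(u)-\delta>\Phi(u-x)+\delta$, then (4), with divergence $h^2/2$ for arm $a^*$, gives
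$$\liminf_T\frac{\mathbb E_\nu[n^q_T(a^*)]}{C(\nu)\ln^3T}\ge\frac2{x^2}\,\mathrm{kl}\big(\Phi(u)-\delta,\ \Phi(u-x)+\delta\big).$$
Let $\rho(\delta)$ be the supremum of the right side over such pairs $(x,u)$, or zero if there are none. It is at most $1$ by data processing. Taking $u=x/2$ large shows that it is positive for $\delta<1/2$.

Lastly, take $u=\sqrt x$ with $x>1$. Since $\mathrm{kl}(p,q)\ge p\ln(1/q)-\ln2$,
$$\liminf_{\delta\to0}\rho(\delta)\ge\frac{\Phi(\sqrt x)(x-\sqrt x)^2-2\ln2}{x^2},$$
which tends to $1$ as $x\to\infty$. $\blacksquare$

### B.2 Proof of Theorem 1, Part 2

Fix $\varepsilon>0$. For $a\in\mathcal A_*$, let $y_a=\sqrt T(\bar\mu_T(a)-\mu^*)$ and $v_a=n_T(a)/T$.

**Tightness.** We show that there is an $A$ such that, for large $T$, TS satisfies $v_a\ge1/A$ and $|y_a|\le A$ for all $a\in\mathcal A_*$ with probability at least $1-\varepsilon$.

Let $\zeta_{b,n}$ be the centered sum of the first $n$ rewards of arm $b$, divided by $\sqrt n$. For a large constant $A_1$, the following hold together with probability at least $1-\varepsilon/2$:
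$$\zeta_{b,n}^2\le A_1+\frac{\ln(T/n)}{2K}\quad(b\in\mathcal A_*,\ n\le T),\qquad\zeta_{b,n}-\Delta_b\sqrt n\le\sqrt{A_1}\quad(b\notin\mathcal A_*,\ n\ge1).$$
The first follows from (1) on the ranges $(T2^{-j-1},T2^{-j}]$, and the second from the strong law of large numbers.

Consider a round in which the current statistics obey these bounds and the least-played optimal arm has count $n$. Since $\bar\Phi(z)\ge e^{-z^2}/4$ for $z\ge0$, its sample is the only one above $\mu^*$ with probability at least $c_1\sqrt{n/T}$, where $c_1=(e^{-A_1}/4)^K$. At most $K$ such plays can occur at each value of $n$. The expected number of these rounds with $n\le T/A$ is therefore at most
$$\sum_{n\le T/A}\frac K{c_1}\sqrt{T/n}\le\frac{2KT}{c_1\sqrt A}.$$
If the bounds hold and $\min_av_a<1/A$, there are $T-K$ such rounds. By Markov's inequality, this has probability at most $\varepsilon/2$ for large $A$. The bound on $y$ then follows from the bound on $\zeta$, after enlarging $A$.

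**Decoding from the actions.** Let $\Psi_a(y,v)$ be the probability that $a$ maximizes $y_b+\xi_b/\sqrt{v_b}$ over $b\in\mathcal A_*$, where the $\xi_b$ are independent standard normals. Let $f_a$ be the fraction of rounds $T+1,\dots,T+\lceil\sqrt T\rceil$ in which $a$ is played.

During these rounds, the rescaled counts and means of the optimal arms change by $o(1)$ in probability. By (T1) and (T2), the probability of playing a suboptimal arm tends to zero. The law of large numbers for bounded martingale differences then gives $f-\Psi(y,v)\to0$ in probability.

If $y-y'$ is not constant and $a$ maximizes $y_a-y'_a$, then $\Psi_a(y,v)>\Psi_a(y',v)$. Thus $\Psi(y,v)$ and $v$ determine all differences $y_a-y_b$. By compactness, they do so uniformly continuously for $y\in[-A,A]^{\mathcal A_*}$ and $v\in[1/A,1]^{\mathcal A_*}$.

Let $\hat y$ minimize $\|\Psi(\cdot,v)-f\|$ over $[-A,A]^{\mathcal A_*}$, and set $\hat y=0$ if some $v_a=0$. It is a function of the actions. Let $\mathcal E$ be the event that every arm is played by time $T$, that suboptimal arms are played at most $\varepsilon T$ times by then, and that
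$$|(y_a-y_b)-(\hat y_a-\hat y_b)|\le\varepsilon\qquad\text{for all }a,b\in\mathcal A_*.$$
By the above and (T3), $\mathcal E$ has probability at least $1-\varepsilon-o(1)$ under TS.

**Unqueried rewards.** Under a $\delta$-imitator, $\Pr(\mathcal E)\ge1-\delta-\varepsilon-o(1)$. Suppose that some optimal arm $a$ has at least $\varepsilon T$ unqueried rewards by time $T$, and let $b$ be another optimal arm. By Lemma 3, $y_a-y_b$ is Gaussian given $\mathcal G$, with variance at least $\varepsilon$. Hence $\Pr(\mathcal E\mid\mathcal G)\le\sqrt\varepsilon$ in this case.

It follows that $B^q(T)\ge(1-(K+1)\varepsilon)T$ with probability at least $1-\delta-\varepsilon-\sqrt\varepsilon-o(1)$. Letting $\varepsilon\to0$ completes the proof. $\blacksquare$

### B.3 Proof of Theorem 1, Part 3

We first recall why, almost surely under UCB,
$$n_t(a)/\ln t\to2\alpha/\Delta_a^2\qquad(a\ne a^*);\tag{5}$$
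see also Fan and Glynn (2022). By (2), $UCB_t(a)=\mu_a+(1+o(1))\sqrt{2\alpha\ln t/n_t(a)}$. Eventually $UCB_t(a^*)\ge\mu^*$, which gives the upper bound in (5). Hence $n_t(a^*)\sim t$ and $UCB_t(a^*)\to\mu^*$. For large $t$, arm $a^*$ is played in some round of $[t/2,t]$, and comparing the indices in that round gives the lower bound.

Call $t$ a *switch* if $a_t=a^*$ and $a_{t+1}\ne a^*$. At a switch, the difference between the indices of $a^*$ and $a_{t+1}$ is nonnegative at time $t-1$ and nonpositive at time $t$. Both indices change by $O(\sqrt{\ln t}/t)$ in round $t$, because $R_t=O(\sqrt{\ln t})$ almost surely. So, at all large switches,
$$|UCB_t(a^*)-UCB_t(a_{t+1})|\le\ln t/t.\tag{6}$$
Let $\mathcal E$ be the event that (5) holds and that (6) holds at all large switches. Under a $\delta$-imitator, $\Pr(\mathcal E)\ge1-\delta$.

Let $u_t=n_t(a^*)-n^q_t(a^*)$. Condition on $\mathcal G$ and on all suboptimal rewards. By Lemma 3, the difference in (6) is Gaussian with variance at least $u_t/t^2$. At a switch with $u_t\ge t^{1/4}$, inequality (6) therefore has conditional probability at most $t^{-1/8}\ln t$.

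When (5) holds, there are $O(\ln t)$ switches up to time $t$, so these probabilities are summable. By the Borel–Cantelli lemma, almost surely on $\mathcal E$, all large switches have $u_t<t^{1/4}$. Moreover, (5) implies that $[T,T^2]$ contains a switch for every large $T$. Since $u_t$ is nondecreasing, $u_T\le\sqrt T$. Thus $B^q(T)/T\to1$ almost surely on $\mathcal E$, and Fatou's lemma gives the result. $\blacksquare$

## C Upper Bounds

### C.1 Proof of Theorem 2, Part 1

In this subsection, implicit constants depend only on $K$, and $k_0$ is large. The trajectory determines which queries were public, so the law of an epoch depends on the past only through the trajectory.

Let $\mathsf P$ and $\mathsf P^{\rm TS}$ be the trajectory laws of SITS and TS. We compare both with the law $\mathsf P^{\rm or}$ of an *oracle* version of SITS. In Step 4(b), the oracle uses
$$Y_a=\mu_\ell+w_a^{-1}\ln(G_a/M_a),$$
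where the $G_a\sim\mathrm{Gamma}(M_a,1)$ are drawn independently.

**Lemma 4.** *On every instance, $\mathrm{TV}(\mathsf P,\mathsf P^{\rm or})^2\le4K\sum_{k\ge k_0}k^{-2}$.*

*Proof.* Let $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$. Recall that $H$ is a metric and that $\mathrm{TV}^2\le2H^2\le\mathrm{KL}\le\chi^2$. Fix an epoch, a past and an arm in Step 4(b), and drop the index $a$.

We first compare the joint law of $Y$ and all rewards in the $k^3$ blocks with the product of its marginals. The marginal of $Y$ is $\mathcal N(\mu_\ell,1/I)$. The likelihood ratio is $k^{-3}\sum_jf_j$, where $f_j$ is the ratio when block $j$ is chosen. This is the density ratio of a bivariate normal pair, consisting of $Y$ and the mean of block $j$, with squared correlation $I/b$.

Under the product law, and given $Y$, the $f_j$ are independent with mean one. A Gaussian integral gives $\mathbb E[f_j^2]=1/(1-I/b)$. Therefore
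$$\chi^2=\frac1{k^3}\cdot\frac I{b-I}\le\frac1{k^2}.$$

Next, $w(Y-\mu_\ell)\sim\mathcal N(0,1/M)$, whereas $\ln(G/M)$ has density $M^Me^{Mx-Me^x}/\Gamma(M)$. By Stirling's bound, the divergence of the former from the latter is
$$\ln\Gamma(M)-M\ln M+Me^{1/(2M)}-\tfrac12\ln\frac{2\pi e}M\le M\big(e^{1/(2M)}-1\big)-\frac12+\frac1{12M}\le\frac1{3M}.$$
Since $M\ge8k^3$, this is at most $k^{-2}$. By the triangle inequality, the real and oracle laws of the rewards and $Y$ are within $H^2\le2k^{-2}$, for every past.

All other stages of the two processes are identical. Uniform bounds on conditional squared Hellinger distances add over stages, so summing over arms and epochs proves the lemma. $\blacksquare$

Now consider a run of the oracle. Let $\sigma$ be the first time $t\ge t_{k_0}$ at which its trajectory is not typical. Let $\sigma'$ be the first such time at which $|\hat\mu(a)-\mu_a|>\beta_t/\sqrt{N(a)}$ for some arm. Set $\tau=\min\{\sigma,\sigma'\}$.

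**Lemma 5.** *Let $k\ge k_0$ and $t_k\le t<\min\{t_{k+1},\tau\}$. Then:*

1. *No arm is deficient at the start of epoch $k$, and $|g_a-\Delta_a|\le10\ln k/k^2$ for all arms.*
2. *If epoch $k$ is full, all rewards up to time $t$ are public. If it is frugal, $\ell$ is the unique optimal arm and all rewards of the other arms are public.*
3. *Every outsider has $\Delta_a\ge1/(2\ln k)$ and $n_t(a)-n_{t_k}(a)<M_a$.*

*Proof.* We use induction on $k$, and write $\beta=\beta_{t_k}\in[4\ln k,5\ln k]$. At time $t_k$, all rewards of suboptimal arms are public. Every optimal arm has $N\ge k^{11}$: this follows from Step 4(a) if the previous epoch was frugal, and from (T2) otherwise.

An arm with $N(a)<k^{11}$ is therefore suboptimal. Comparing it with an optimal arm gives $g(a)\ge\Delta_a-2\beta/\sqrt{N(a)}$. By (T2),
$$g(a)\sqrt{N(a)}\ge\sqrt2k^2-4\beta\ge\sqrt2k^2-k.$$
So no arm is deficient. Since $g\le1$, all arms have $N\ge k^4$, and hence $|g_a-\Delta_a|\le2\beta/k^2$. This proves Part 1.

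It follows that outsiders have $\Delta_a\ge1/(2\ln k)$, so a sole contender is the unique optimal arm. If epoch $k-1$ was frugal, then every suboptimal arm has
$$g_a\ge\frac1{\ln(k-1)}-O\Big(\frac{\ln k}{k^2}\Big)\ge\frac1{\ln k},$$
because the two thresholds differ by at least $1/(k\ln^2k)$. Thus a frugal epoch is never followed by a full one, which proves Part 2.

Finally, (T3) applies to every outsider and rules out the first alternative of (T2). Together they give
$$n_t(a)-n_{t_k}(a)\le\frac{2(k+1)^4-2k^4+O(k^2\ln k)}{\Delta_a^2}=\frac{8k^3+O(k^2\ln k)}{g_a^2}<M_a.\qquad\blacksquare$$

Let $\mathsf P^{\rm hy}$ be the law of a hybrid process that follows the oracle up to time $\tau$ and follows TS afterwards.

**Lemma 6.** *On every instance, $\mathrm{KL}(\mathsf P^{\rm hy},\mathsf P^{\rm TS})=O\big(\sum_{k\ge k_0}k^{-2}\ln^6k\big)$.*

*Proof.* Let $\tilde\pi_t$ be the oracle's action distribution in round $t+1$, given the trajectory. By the chain rule, the divergence equals $\mathbb E\sum_{t_{k_0}\le t<\tau}\mathrm{KL}(\tilde\pi_t,\pi_t)$, with the expectation taken under the oracle. By Lemma 5, the terms from full epochs vanish.

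In a frugal epoch $k$, Lemma 2 applies. Steps 4(a) and 4(b) play $a^*$ for at most $k^{15}$ rounds. Each of these contributes $-\ln\pi_t(a^*)=O(t_k^{-1/2})$, which is negligible.

Consider Step 4(c). The variables $G_aU_{a,i}$ are independent standard exponentials. The oracle's timers are therefore independent exponentials with mean $e^{w_a(\mu^*-c)}$. The trajectory determines the amounts subtracted and which timers have expired. By Lemma 5, every outsider still has a timer. Memorylessness then gives
$$\tilde\pi_t(a)=(1-e^{-\lambda_a})\prod_{b<a,\ b\ne a^*}e^{-\lambda_b},\qquad\lambda_a=p_t(a,c)\,e^{w_a(c-\mu^*)}.$$

Since $N(a^*)\ge k^{11}$ at time $t_k$, we have $|c-\mu^*|\le5k^{-11/2}\ln k\le1/\ln t$. Also, $\ln t=k^4+O(k^3)$. By Lemmas 2 and 5,
$$\ln\frac{\lambda_a}{p_t(a,\mu^*)}=(c-\mu^*)\Big[\frac{2k^4}{g_a}-\frac{2\ln t}{\Delta_a}\Big(1+O\Big(\frac{\ln k}{k^2}\Big)\Big)\Big]=O(k^{-5/2}\ln^2k),$$
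because the bracket is $O(k^3\ln k)$. All the $\lambda_b$ are $O(t^{-1/2})$, so Part 3 of Lemma 2 gives $\tilde\pi_t(a)/\pi_t(a)=1+O(k^{-5/2}\ln^2k)$ for $a\ne a^*$. As $\pi_t(a^*)\ge1/2$,
$$\mathrm{KL}(\tilde\pi_t,\pi_t)\le\chi^2(\tilde\pi_t,\pi_t)=O(k^{-5}\ln^4k)\sum_{a\ne a^*}\tilde\pi_t(a).$$
The expected sum of $\tilde\pi_t(a)$ over these rounds is the expected number of plays of $a$ in them. This is $O(k^3\ln^2k)$, by the cap $M_a$. The epoch thus contributes $O(k^{-2}\ln^6k)$. $\blacksquare$

**Combining the bounds.** The oracle and the hybrid agree up to time $\tau$, so
$$\mathrm{TV}(\mathsf P^{\rm or},\mathsf P^{\rm hy})\le\mathsf P^{\rm or}(\sigma'<\infty)+\mathsf P^{\rm hy}(\sigma<\infty).$$
Consequently,
$$\mathrm{TV}(\mathsf P,\mathsf P^{\rm TS})\le\mathrm{TV}(\mathsf P,\mathsf P^{\rm or})+\mathsf P^{\rm or}(\sigma'<\infty)+\mathsf P^{\rm TS}(\sigma<\infty)+2\,\mathrm{TV}(\mathsf P^{\rm hy},\mathsf P^{\rm TS}).$$
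As $k_0\to\infty$, these four terms tend to zero uniformly over instances. This follows, respectively, from Lemma 4, from (2) applied to the public rewards, from Lemma 1, and from Lemma 6 with Pinsker's inequality. $\blacksquare$

### C.2 Proof of Theorem 2, Parts 2 and 3

We now analyze SITS itself on a fixed instance with at least one suboptimal arm. Constants may depend on the instance and on $k_0$. Let $F_k$ be the event that some suboptimal arm is a contender in epoch $k$.

**Lemma 7.** $\sum_kt_{k+1}\Pr(F_k)<\infty$.

*Proof.* Write $\Delta=\Delta_{\min}$ and $r_k=\sqrt2k^2-k$. Let $k$ be large, and consider the statistics after the repair step. A contender $a$ is not deficient, so $N(a)\ge k^4\ln^2k$.

By (1), except with probability $K\exp(-\Delta^2k^4\ln^2k/32)$, every contender has $\hat\mu(a)\le\mu_a+\Delta/4$. On $F_k$, this implies $\max_b\hat\mu(b)\le\mu^*-\Delta/2$. A fixed optimal arm $a^*$ then satisfies
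$$\mu^*-\hat\mu(a^*)\ge\Delta/2+g(a^*).$$
The probability that this occurs with $N(a^*)\ge k^{11}$ is at most $\exp(-\Delta^2k^{11}/8)$.

If instead $N(a^*)<k^{11}$, then $g(a^*)\sqrt{N(a^*)}\ge r_k$, since $a^*$ is not deficient. As $g(a^*)\le1$, we obtain
$$\sqrt{N(a^*)}\,\big(\mu^*-\hat\mu(a^*)\big)\ge(1+\Delta/2)\,r_k.$$
By a union bound over $N(a^*)$, this has probability at most $k^{11}\exp(-(1+\Delta/2)^2r_k^2/2)$. Since $t_{k+1}=\exp(k^4+O(k^3))$, all three bounds remain summable after multiplication by $t_{k+1}$. $\blacksquare$

Thus the epochs in which $F_k$ occurs contain $O(1)$ rounds in expectation.

Fix $\varepsilon\in(0,\Delta_{\min}/2)$, and let $d_a=\Delta_a-2\varepsilon$. Let $D_k$ be the event that, for some arm and some $n\ge(k-1)^4$, the mean of its first $n$ public rewards has error greater than $\varepsilon$. By (1), $\Pr(D_k)\le2K\exp(-\varepsilon^2(k-1)^4/2)$.

For $k>k_0$, the previous repair step ensures that all public counts are at least $(k-1)^4$. Outside $D_k$, every suboptimal arm therefore has $g(a)\ge d_a$ throughout epoch $k$.

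**Regret.** Fix a suboptimal arm $a$. Let $J_k$ be the positive part of $N(a)-2k^4/d_a^2$ at time $t_k$. Outside $D_k\cup F_k$, the repair step plays $a$ only while $N(a)<2k^4/d_a^2$, and the rest of the epoch plays it at most $M_a$ times. Since $2(k+1)^4\ge2k^4+8k^3$,
$$J_{k+1}\le J_k+k^{5/2}/d_a^2+2.$$
The increase is at most $2k^{11}$ on $D_k\setminus F_k$, and at most $t_{k+1}$ on $F_k$. Hence $\mathbb E[J_k]=O(k^{7/2})$.

Arm $a$ is played without a public query only in epochs where $F_k$ occurs. For $t_k<T\le t_{k+1}$, we get
$$\mathbb E[n_T(a)]\le\frac{2(k+1)^4}{d_a^2}+O(k^{7/2})=(1+o(1))\frac{2\ln T}{d_a^2}.$$
Letting $\varepsilon\to0$ proves Part 2.

**Queries.** Assume that $a^*$ is unique, and let $t_k<T\le t_{k+1}$. Outside $F_j$, epoch $j$ is frugal with $\ell=a^*$. In such epochs, $a^*$ is publicly queried only while $N(a^*)<(k+1)^{11}$. Together with the regret bound and Lemma 7, this shows that the expected number of public queries up to time $T$ is $O(k^{11})$.

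A frugal epoch $j$ makes $\sum_ab_a$ private queries. This is always $O(j^{11}\ln^4j)$. Outside $D_j\cup F_j$, it is at most $(32+o(1))\,j^{11}\sum_{a\ne a^*}d_a^{-4}$. Summing over $j\le k$ gives
$$\mathbb E[B^q(T)]\le(1+o(1))\,\frac83\,k^{12}\sum_{a\ne a^*}d_a^{-4}.$$
Since $k^{12}\le\ln^3T$, letting $\varepsilon\to0$ proves Part 3. $\blacksquare$
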